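# Approximating History-Dependent Nash Equilibria in Long-Horizon Markov Games with Few Players: A Dichotomy by Transition Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-horizon Multi-Adversarial Team Markov Games admit a fully polynomial approximation scheme when their transitions are additive, and are PPAD-hard in general. This paper asks which transition structures permit a constant-precision approximation when payoffs are normalised to $[0,1]$ and the horizon is long. We answer this for general-sum Markov games with a fixed number of players and observed actions. Join two players by an edge when their effects on the transition are not additive. If this graph is triangle-free at every state, an $\varepsilon$-Nash equilibrium can be computed in time $\mathrm{poly}(|\Gamma|)\cdot A^{O(\varepsilon^{-2}\log^2(1/\varepsilon)\log A)}$, where $A$ bounds the number of actions and the input size $|\Gamma|$ counts the horizon in unary. The exponent depends on neither the horizon nor the number of states, and all two-player Markov games are covered. The equilibrium is history-dependent and uses no correlation device, but need not be subgame perfect. If one triangle is allowed, the problem is PPAD-hard for every constant $\varepsilon<1/3$, even with history-dependent policies, one team member and two adversaries.

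## 1 INTRODUCTION

In a finite-horizon Multi-Adversarial Team Markov Game (FH-MATMG), agents with a common reward and no shared randomness play against several adversaries. Maddila et al. [2026] showed that the complexity of approximating a Nash equilibrium (NE) in these games depends on the transitions. Additive transitions admit a fully polynomial scheme, whereas general transitions let two adversaries simulate a bimatrix game. They asked whether an assumption weaker than additivity could suffice.

Additivity is restrictive. For instance, it prevents the effect of a poacher's action on the next state from depending on where a ranger patrols. Yet a single interacting pair can already encode a bimatrix game. The natural target beyond additivity is therefore the guarantee available for bimatrix games, namely time $A^{O(\log A/\varepsilon^2)}$ for $A$ actions and payoffs in $[0,1]$ [Lipton et al., 2003].

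To our knowledge, this target had not been reached even with two players. Backward induction accumulates one error per step. Over a horizon $H$ it must therefore solve every stage game to precision $\varepsilon/H$, which gives time $A^{O(H^2\log A/\varepsilon^2)}$ per state. We ask: *for which transitions is a long Markov game about as easy to approximate as a one-shot game?*

**Original contributions.** Throughout, the number of players is fixed, actions are observed and payoffs are normalised to $[0,1]$.

*First*, we remove the horizon from the exponent for all two-player Markov games (Theorem 1). For small constant $\varepsilon$, the dependence on $A$ is nearly optimal under the Exponential Time Hypothesis (ETH) for PPAD.

*Second*, we prove that three pairwise interacting players make the problem PPAD-hard for every constant $\varepsilon<1/3$ (Theorem 2). In contrast, one-shot three-player games have a quasi-polynomial scheme.

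*Lastly*, we show that triangles are the only obstruction. Our main result (Theorem 3) extends the algorithm to all triangle-free transitions, with arbitrary rewards. It includes FH-MATMGs in which every team member interacts pairwise with every adversary. With Theorem 2, it classifies every fixed interaction graph for general-sum games (Corollary 1).

The equilibria we compute are history-dependent, with polynomially many memory states. They rely on threats and need not be subgame perfect. Our results therefore complement the algorithm of Maddila et al. [2026], which returns Markov policies and scales to many players when transitions are additive.

The algorithm tolerates stage errors of constant size. It arranges that they have almost zero mean, and that their variance is a small fraction of the variance of the continuation value. A bounded martingale has bounded total variance, so the accumulated error stays small however long the game lasts. A public test punishes any player who exploits these errors. Triangle-freeness is needed only to compute the punishments.

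## 2 RELATED WORK

Backward induction for Markov games, or Nash-VI, is analysed by Kearns et al. [2000]. It runs in polynomial time when the stage games are tractable, as in Park et al. [2023] and Maddila et al. [2026]. For unrestricted two-player games, the bounds we know have an exponent that grows polynomially with $H$. In one-shot games, quasi-polynomial time is necessary under ETH for PPAD [Rubinstein, 2016]; see Golowich [2026] for the dependence on $\varepsilon$.

Threats give polynomial-time algorithms for two-player repeated games [Littman and Stone, 2005], and for stochastic games that are restarted indefinitely [Muñoz de Cote and Littman, 2008]. There, a single move has a negligible effect on the payoff. In our setting it can decide the whole game.

With three players, repeated games are PPAD-hard at inverse-polynomial precision, by the "kibitzer" construction of Borgs et al. [2010]. Foster et al. [2023] adapt that construction to history-dependent policies in Markov games. Theorem 2 uses the same construction and adds counters that amplify the gap to a constant.

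The closest algorithmic template is due to Anagnostides et al. [2026]. They run backward induction, guess each stage value on a grid, and solve a linear program for a constant-expectation correlated equilibrium. We also guess values and solve linear programs. Our programs range over lotteries of product strategies and include a variance constraint, which lets us remove the mediator.

Several other ingredients have precedents:

- Cumulative tests that support $\varepsilon$-equilibria go back to Radner [1981]. Capitaine et al. [2026] and Gauthier et al. [2026] detect deviations with test martingales.
- Alon et al. [2022] prove non-constructively that the player responsible for a failed test can be identified, and Flesch and Solan [2022] apply this to stochastic games. Lemma 5 is the finite-memory version that we need.
- Total-variance arguments are standard in reinforcement learning [Azar et al., 2013].
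- Our sparsifier uses discrepancy halving [Matoušek et al., 1993] in a symmetrised form, as in Shetty et al. [2022]. Combining a cover of the strategy space with linear programming follows Alon et al. [2013].

## 3 FINITE-HORIZON MARKOV GAMES

**Definition 1 (Markov game).** A $p$-player game $\Gamma$ consists of a finite state set $\mathcal S$, action sets $\mathcal A_1,\dots,\mathcal A_p$, rewards $r_i(s,\mathbf a)\in[0,1]$, transitions $\mathbb P(s'|s,\mathbf a)$, an initial distribution $\rho$, a horizon $H$, and weights $\lambda_1,\dots,\lambda_H\ge0$ that sum to one. Player $i$ receives $\sum_h\lambda_hr_i(s_h,\mathbf a_h)$.

The choice $\lambda_h=1/H$ gives the average reward. We assume $|\mathcal A_i|\le A$ with $A\ge2$. All data are explicit rational tables, and the input length $|\Gamma|$ counts $H$ in unary. Functions of actions are extended multilinearly to mixed actions. A mixed action is *$k$-uniform* if its probabilities are multiples of $1/k$. A profile is $k$-uniform if all its components are.

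**Policies.** A policy maps each history of states and joint actions to a mixed action. Given the history, players randomise independently. A *finite-memory* profile depends only on the step, the state, and a memory state that is updated deterministically from the history. To compute such a profile means to output its action and update tables. Markov profiles have a single memory state.

**$\varepsilon$-NE.** Let $U_i(\sigma)$ be the expected payoff of player $i$ under the profile $\sigma$. Then $\sigma$ is an $\varepsilon$-NE if $U_i(\sigma_i',\sigma_{-i})\le U_i(\sigma)+\varepsilon$ for every $i$ and every history-dependent policy $\sigma_i'$.

**Remark 1.** An FH-MATMG has $n$ team members and $m$ adversaries. The reward $r_j\in[0,1]$ of adversary $j$ does not depend on the other adversaries' actions, and every team member receives $-\sum_jr_j$. Replacing the team reward by $1-\frac1m\sum_jr_j$ gives a game as in Definition 1, with $p=n+m$ and $\lambda_h=1/H$. Its $(\varepsilon/m)$-NE have gap at most $\varepsilon H$ in the total-reward units of Maddila et al. [2026].

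## 4 CONSTANT-PRECISION NE COMPUTATION

### 4.1 THE EASY CASE: TWO PLAYERS

**Theorem 1.** *Given a two-player Markov game $\Gamma$ and $\varepsilon\in(0,1/2]$, a finite-memory $\varepsilon$-NE can be computed in time $\mathrm{poly}(|\Gamma|)\cdot A^{O(\varepsilon^{-2}\log^2(1/\varepsilon)\log A)}$.*

This is the case $p=2$ of Theorem 3. Under ETH for PPAD, time $A^{\log^{1-o(1)}A}$ is necessary for some constant $\varepsilon$, already when $H=1$ [Rubinstein, 2016].

**Remark 2.** Theorems 1 and 3 extend to infinite-horizon payoffs $(1-q)\sum_hq^{h-1}r_i(s_h,\mathbf a_h)$, with polynomial dependence on $1/(1-q)$. Take $H=\lceil\ln(4/\varepsilon)/(1-q)\rceil$ and $\lambda_h\propto q^{h-1}$. This changes every payoff by at most $q^H\le\varepsilon/4$, so an $(\varepsilon/2)$-NE of the truncated game suffices.

### 4.2 THE HARD CASE: THREE PAIRWISE INTERACTING PLAYERS

**Theorem 2.** *For every constant $\varepsilon\in(0,1/3)$, computing a finite-memory $\varepsilon$-NE of a three-player game with $\lambda_h=1/H$ is PPAD-hard. This holds even if the rewards are constant-sum and depend only on the state, and the transition is a fixed mixture of kernels that each depend on two players.*

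*Proof.* Let $(B_1,B_2)$ be a $d\times d$ bimatrix game with payoffs in $[0,1]$. Finding a $(1/d)$-NE is PPAD-hard [Chen et al., 2009]. We may assume that $d$ is large, and $o(1)$ refers to $d\to\infty$. Set $D=d^3$, $K=16d^4$ and $H=d^5$, and construct the following game.

- Player 1 chooses a row $a$ and player 2 chooses a column $b$. Player 3 chooses both a row $a'$ and a column $b'$.
- The states are the pairs of integer counters $(c_1,c_2)\in(-D,H]^2$ and two absorbing states $\bot_1,\bot_2$. Play starts at $(0,0)$.
- At each step before absorption, one of four operations is selected uniformly:
  - increment $c_1$ with probability $B_1(a,b)$;
  - decrement $c_1$ with probability $B_1(a',b)$;
  - increment $c_2$ with probability $B_2(a,b)$;
  - decrement $c_2$ with probability $B_2(a,b')$.
- When $c_j$ reaches $-D$, the state becomes $\bot_j$. Increments beyond $H$ are ignored; they cannot occur within the horizon.
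- For $j\in\{1,2\}$, the reward $r_j$ is $0$ at $\bot_j$ and $1$ elsewhere. Finally, $r_3=2-r_1-r_2\in\{0,1\}$.

Each operation involves two players. We use the maximal Azuma–Hoeffding inequality: if a martingale starts at zero and has $t$ increments, each conditionally confined to an interval of length $2$, then it ever reaches $u>0$ with probability at most $\exp(-u^2/2t)$.

Let $\sigma$ be an $\varepsilon$-NE, and write $(x,y)$ for the mixed actions of players 1 and 2 at the current history. Suppose player 1 deviates by always playing a best response to $y$ in $B_1$. Then $c_1$ has nonnegative drift, because $a'$ is independent of $b$. So $\bot_1$ is reached with probability at most $\exp(-D^2/2H)=o(1)$, and hence $U_1(\sigma)\ge1-\varepsilon-o(1)$. The same holds for player 2, so
$$U_3(\sigma)\le2\varepsilon+o(1).$$

Now let player 3 deviate by always choosing best responses $a'$ to $y$ and $b'$ to $x$. Let $q$ be the probability, under this deviation, that $(x,y)$ is a $(1/d)$-NE at one of the first $K$ steps. Before absorption, whenever $(x,y)$ is not a $(1/d)$-NE, the drift of $c_1+c_2$ is at most $-1/(4d)$.

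Suppose that $K$ steps pass with no such equilibrium and no absorption. The accumulated drift is then at most $-4D$, while $c_1+c_2>-2D$. This event has probability at most $\exp(-4D^2/2K)=o(1)$. The deviation therefore earns at least $(1-K/H)(1-q-o(1))$. It also earns at most $3\varepsilon+o(1)$, so
$$q\ge1-3\varepsilon-o(1)>0 .$$
Some entry of the action table of $\sigma$ is thus a $(1/d)$-NE of $(B_1,B_2)$, and we find it by checking every entry. □

Subtracting $2$ from $r_3$ turns this game into an FH-MATMG with team member 3 and adversaries 1 and 2. Since $q$ is bounded away from zero, simulating the deviation also gives a randomised reduction when policies are represented by circuits.

## 5 TRIANGLE-FREE TRANSITIONS

**Definition 2 (Interaction graph).** The graph $G_s$ of state $s$ has the players as vertices. Distinct players $i,j$ are *non-adjacent* if, for all $s',\mathbf a,a_i',a_j'$,
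$$\mathbb P(s'|s,\mathbf a)-\mathbb P(s'|s,a_i',\mathbf a_{-i})-\mathbb P(s'|s,a_j',\mathbf a_{-j})+\mathbb P(s'|s,a_i',a_j',\mathbf a_{-ij})=0 .$$
The transitions are *triangle-free* if no $G_s$ contains a triangle.

Additive transitions have empty graphs. Every two-player game is triangle-free. So is every FH-MATMG whose transitions have the form
$$\mathbb P(s'|s,\mathbf a,\mathbf b)=\sum_{i=1}^n\sum_{j=1}^m\omega_{ij,s}\,\mathbb P_{ij}(s'|s,a_i,b_j),$$
where $\mathbf a$ and $\mathbf b$ are the actions of the team and the adversaries, because its graphs are bipartite.

### 5.1 NASH-VI WITH BALANCED LOTTERIES

By decreasing $\varepsilon$ by a factor of at most two, assume that $1/\varepsilon$ is an integer. Set
$$\gamma=\frac{\varepsilon}{10},\qquad\theta=\frac{20p}{\varepsilon},\qquad\beta=\frac{\varepsilon}{10\theta},\qquad\ell=\Big\lceil\log_2\frac{8p}{\beta}\Big\rceil,$$
$$\delta=\frac{\gamma}{2\ell+1},\qquad\zeta=\frac{\delta^2}{3pH},\qquad k=\frac{6p^2}{\delta^2}\big\lceil\log_2(4pA^p)\big\rceil .$$
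Here $\delta$ is the stage precision and $k$ is the support size. Of these parameters, only the grid width $\zeta$ depends on $H$. Also let $\eta_h=\sum_{t=h}^H(2\delta\lambda_t+2\zeta)$, so that $\eta_h\le3\delta$.

The following object takes the place of a stage equilibrium.

**Definition 3 (Balanced lottery).** Let $Q_1,\dots,Q_p$ be payoff tables with values in $[0,1]$, and let $v\in[0,1]^p$. Let $\mu$ be a distribution over $k$-uniform profiles. Draw $\mathbf x\sim\mu$, then $\mathbf a\sim\mathbf x$, and define the *error* of player $i$ as
$$e_i=Q_i(a_i,\mathbf x_{-i})-v_i .$$
The lottery $\mu$ is *balanced at $v$* if, for every $i$:

- **(B1)** Every $\mathbf x\in\operatorname{supp}\mu$ satisfies $Q_i(b,\mathbf x_{-i})\le v_i+\delta$ for all $b\in\mathcal A_i$, and $Q_i(b,\mathbf x_{-i})\ge v_i-\delta$ for all $b\in\operatorname{supp}x_i$.
- **(B2)** $0\le\mathbb E\,e_i\le\zeta$.
- **(B3)** $\mathbb E\,e_i^2\le\delta^2\,\mathbb E(Q_i(\mathbf a)-v_i)^2+\zeta$.

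For fixed $v$, condition (B1) restricts the support, while (B2) and (B3) are linear in $\mu$. Searching for a balanced lottery is therefore a linear program.

**Algorithm 1: Nash-VI with balanced lotteries**

1. Set $V_{i,H+1}=W_{i,H+1}=0$ for all $i$.
2. For $h=H,\dots,1$ and each $s\in\mathcal S$:
   - **(a) Stage tables.** For each $i$, form
   $$Q_i(\mathbf a)=\lambda_hr_i(s,\mathbf a)+\sum_{s'}\mathbb P(s'|s,\mathbf a)V_{i,h+1}(s'),$$
   $$T_i(\mathbf a)=\lambda_hr_i(s,\mathbf a)+\sum_{s'}\mathbb P(s'|s,\mathbf a)W_{i,h+1}(s').$$
   - **(b) Threats.** For each $i$, compute a profile $\pi^i_{h,s}$ of the other players using Lemma 3. Let $W_{i,h}(s)$ be $\max_bT_i(b,\pi^i_{h,s})$, rounded up to a multiple of $\zeta$.
   - **(c) Lottery.** Search over all $v\in(\zeta\mathbb Z\cap[0,1])^p$ satisfying $v_i\ge W_{i,h}(s)-\eta_h$ for all $i$, until one admits a balanced lottery $\mu_{h,s}$ for $Q$. Set $V_{i,h}(s)=v_i$.
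3. Compute the selection $\mathbf x(z)$ defined below and output the profile $\sigma$.

**Selection.** The players cannot draw from $\mu_{h,s}$, since they share no randomness. Instead they keep a public *ledger* $L\in(\zeta\mathbb Z)^p$, initially zero. After each step, $L_i$ increases by the realised error $e_i$, rounded down to a multiple of $\zeta$.

A *position* is a triple $z=(h,s,L)$. It is an *alarm* if $\|L\|_\infty>\gamma$. Let $F(z)=1$ at alarms, and let $F(z)=0$ at all other positions with $h=H+1$. At the remaining positions, let
$$F(z)=\min_{\mathbf x\in\operatorname{supp}\mu_{h,s}}\mathbb E\,[F(z')\mid z,\mathbf x],\tag{1}$$
where $z'$ is the next position when $\mathbf x$ is played. Let $\mathbf x(z)$ be a minimiser.

**Counters.** A deviator might push another player's ledger towards an alarm, so we track responsibility separately. For $\mathbf a\in\operatorname{supp}\mathbf x(z)$, define
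$$F_j=\mathbb E\,[F(z')\mid z,\mathbf x(z),a_1,\dots,a_j]\quad(0\le j\le p),\qquad F_{p+1}=F(z').$$
Thus $F_0=F(z)$. For $1\le j\le p+1$, let $g_j=F_j/F_{j-1}$, with $g_j=1$ if $F_{j-1}=0$. Each player $j$ has a public counter $C_j$. It starts at $1$ and is updated by $C_j\leftarrow\lceil HC_jg_j\rceil/H$.

**The profile $\sigma$.** Play starts in the *main phase*, in which $\mathbf x(z)$ is played at position $z$. After each step of this phase, including step $H$, the first applicable rule is used.

- **(R1)** If some player acted outside the prescribed support, punish the lowest-indexed such player.
- **(R2)** If some updated counter satisfies $C_j\ge\theta$, punish the lowest-indexed such $j$.
- **(R3)** If the new position is an alarm, punish player 1.

If no rule applies, the main phase continues. To *punish $j$* means that, for the rest of the game, the other players follow $\pi^j$ and player $j$ plays a fixed action.

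**Theorem 3.** *Fix $p$. Given a $p$-player Markov game $\Gamma$ with triangle-free transitions and $\varepsilon\in(0,1/2]$, Algorithm 1 computes an $\varepsilon$-NE with $\mathrm{poly}(H/\varepsilon)$ memory states, in deterministic time*
$$\mathrm{poly}(|\Gamma|)\cdot A^{O(\varepsilon^{-2}\log^2(1/\varepsilon)\log A)} .$$
*The polynomials and the implied constant depend only on $p$.*

**Corollary 1 (Dichotomy).** *Fix a graph $G$ on $p$ players, and consider finite-memory $\varepsilon$-NE of the games with $G_s\subseteq G$ for all $s$. If $G$ is triangle-free, the bound of Theorem 3 applies. Otherwise the problem is PPAD-hard for every constant $\varepsilon\in(0,1/3)$. The hardness holds within FH-MATMGs, at total-reward gap $\varepsilon H$, whenever some triangle contains at most one team member.*

*Proof.* The first claim is Theorem 3. For the others, place the game of Theorem 2 on a triangle and give every remaining player a single action. In an FH-MATMG, give the remaining adversaries reward zero. If the triangle contains a team member, let it be player 3. If it consists of three adversaries, the team reward is constant. □

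### 5.2 PROOF OF THE MAIN THEOREM

We show that Algorithm 1 is well defined, then that its output is an $\varepsilon$-NE, and finally that it meets the time bound.

**Algorithm 1 is well defined**

Independent sampling fails with small probability, and conditioning on success creates a bias that could accumulate over $H$ steps. We therefore use a sparsifier that is both unbiased and always accurate. Its proof is in Appendix A.

**Lemma 1 (Unbiased sparsification).** *Let $\mathbf x=(x_j)_{j\in J}$ be a mixed profile of a set $J$ of players. For each $j\in J$, let $\mathcal F_j$ be a family of at most $pA^p$ functions $\mathcal A_j\to[0,1]$. There are independent random $k$-uniform mixed actions $\hat x_j$ such that:*

1. *$\mathbb E\,\hat x_j=x_j$, and in particular $\operatorname{supp}\hat x_j\subseteq\operatorname{supp}x_j$.*
2. *With probability one, $|f(\hat x_j)-f(x_j)|\le\delta/p$ for all $f\in\mathcal F_j$.*
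3. *$\operatorname{Var}u(\hat{\mathbf x})\le\delta^2\operatorname{Var}_{\mathbf a\sim\mathbf x}u(\mathbf a)$ for every function $u:\prod_{j\in J}\mathcal A_j\to\mathbb R$.*

**Lemma 2 (Balanced lotteries exist).** *Let $\mathbf x^*$ be an exact NE of tables $Q_i$ with values in $[0,1]$, and let $v^*$ be its payoff vector. There is a balanced lottery at the vector $v$ obtained by rounding $v^*$ down to multiples of $\zeta$.*

*Proof.* Apply Lemma 1 to $\mathbf x^*$ with $\mathcal F_j=\{Q_i(\cdot,\mathbf a_{-j}):i,\mathbf a_{-j}\}$, and let $\mu$ be the law of $\hat{\mathbf x}$. Replacing one mixed action at a time gives
$$|Q_i(b,\hat{\mathbf x}_{-i})-Q_i(b,\mathbf x^*_{-i})|\le(p-1)\delta/p .$$
We have $Q_i(b,\mathbf x^*_{-i})\le v_i^*$, with equality on $\operatorname{supp}x_i^*$. Since $\zeta\le\delta/p$, condition (B1) follows.

The joint action $\mathbf a$ has law $\mathbf x^*$, and $a_i$ is independent of $\hat{\mathbf x}_{-i}$. Hence $\mathbb E[e_i\mid a_i]=v_i^*-v_i\in[0,\zeta]$, which gives (B2). By part 3 of Lemma 1,
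$$\mathbb E\,e_i^2\le\zeta^2+\mathbb E_{b\sim x_i^*}\operatorname{Var}Q_i(b,\hat{\mathbf x}_{-i})\le\zeta+\delta^2\,\mathbb E(Q_i(\mathbf a)-v_i^*)^2 .$$
As $v_i^*$ is the mean of $Q_i(\mathbf a)$, replacing it by $v_i$ can only increase the last expectation. This proves (B3). □

Write $\mathrm{mm}_i(T)=\min_{\mathbf x_{-i}}\max_bT(b,\mathbf x_{-i})$, where the minimum is over independent mixed actions. The next lemma is the only place where triangle-freeness is used. Its error is proportional to $\lambda_h$, so the errors over the whole horizon sum to $2\delta$.

**Lemma 3 (Threats).** *If $G_s$ is triangle-free, then by solving at most $A^{pk}$ linear programs of polynomial size one can find a profile $\pi$ of the players other than $i$ such that*
$$\max_bT_i(b,\pi)\le\mathrm{mm}_i(T_i)+2\delta\lambda_h .$$

*Proof.* Write $T_i=\lambda_hr+w$, where $r=r_i(s,\cdot)$ and $w$ is the continuation term. Let $N$ be the set of neighbours of $i$ in $G_s$, and let $O$ contain the other players except $i$. Since $w$ is a linear combination of transition probabilities, it satisfies the identity of Definition 2 for every non-adjacent pair. This has two consequences.

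(i) The players in $N$ are pairwise non-adjacent. For fixed $b$ and $\mathbf a_O$, the function $w$ is therefore a sum of functions of the individual actions $a_j$, $j\in N$. Hence $w(b,\mathbf x_N,\mathbf x_O)$ is jointly affine in $\mathbf x_N$.

(ii) For actions $b,b_0$ of player $i$, the difference $w(b,\mathbf a_{-i})-w(b_0,\mathbf a_{-i})$ does not depend on $\mathbf a_O$.

For each $k$-uniform $\hat{\mathbf x}_{-i}$, solve
$$\min_{\mathbf x_N}\ \max_b\ \big[\lambda_hr(b,\hat{\mathbf x}_{-i})+w(b,\mathbf x_N,\hat{\mathbf x}_O)\big]$$
subject to $|r(x_j,\mathbf a_{-j})-r(\hat x_j,\mathbf a_{-j})|\le\delta/p$ for all $j\in N$ and all $\mathbf a_{-j}$. By (i), this is a linear program. At every feasible point, its objective is within $\delta\lambda_h$ of $\max_bT_i(b,\mathbf x_N,\hat{\mathbf x}_O)$. Return the profile $(\mathbf x_N,\hat{\mathbf x}_O)$ from the program of smallest value.

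It remains to exhibit a program of value at most $\mathrm{mm}_i(T_i)+\delta\lambda_h$. Let $\mathbf x^*_{-i}$ attain $\mathrm{mm}_i(T_i)$, and sparsify it by Lemma 1 with $\mathcal F_j=\{r(\cdot,\mathbf a_{-j}):\mathbf a_{-j}\}$. Then $\mathbf x_N^*$ is feasible for the program of $\hat{\mathbf x}_{-i}$. Its objective is at most $\delta\lambda_h+\varphi(\hat{\mathbf x}_O)$, where
$$\varphi(\mathbf x_O)=\max_b\big[\lambda_hr(b,\mathbf x^*_{-i})+w(b,\mathbf x_N^*,\mathbf x_O)\big].$$
By (ii), $\varphi(\mathbf x_O)$ equals a constant plus $w(b_0,\mathbf x_N^*,\mathbf x_O)$, so it is multilinear. Independence and unbiasedness give $\mathbb E\,\varphi(\hat{\mathbf x}_O)=\varphi(\mathbf x_O^*)=\mathrm{mm}_i(T_i)$. Some realisation is at most this mean. □

**Proposition 1.** *Step 2(c) always succeeds. For all $i,h,s$,*
$$0\le V_{i,h}(s)\le\sum_{t\ge h}\lambda_t,\qquad W_{i,h}(s)\le V_{i,h}(s)+\eta_h .$$
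*Moreover, if player $i$ is punished from $(h,s)$ onwards, her expected remaining payoff is at most $W_{i,h}(s)$, whatever her policy.*

*Proof.* We use backward induction. The hypothesis gives $0\le Q_i\le\sum_{t\ge h}\lambda_t$ and $Q_i\ge T_i-\eta_{h+1}$. By Lemma 3, any NE payoff vector $v^*$ of $Q$ satisfies
$$v_i^*\ge\mathrm{mm}_i(Q_i)\ge\mathrm{mm}_i(T_i)-\eta_{h+1}\ge W_{i,h}(s)-\zeta-2\delta\lambda_h-\eta_{h+1}.$$
Rounding down loses at most another $\zeta$, so Lemma 2 supplies a valid candidate for step 2(c). For whichever $v$ the algorithm selects, (B2) gives $v_i\le\mathbb E\,Q_i(\mathbf a)\le\sum_{t\ge h}\lambda_t$. The last claim follows by induction from $W_{i,h}(s)\ge\max_bT_i(b,\pi^i_{h,s})$. □

**Correctness of Algorithm 1**

For a fixed player $i$, let $e_{i,t}$ be her error at step $t$, and define
$$Y_h=\sum_{t<h}\lambda_tr_i(s_t,\mathbf a_t)+V_{i,h}(s_h),\qquad L_h^*=\sum_{t<h}e_{i,t}.$$
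By Proposition 1, $Y_h\in[0,1]$. The exact sum $L_h^*$ differs from her ledger by at most $H\zeta\le\delta$.

**Lemma 4 (Alarms are rare).** $\mathbb E_{s\sim\rho}F(1,s,0)\le\beta$.

*Proof.* Consider the auxiliary process in which $\mathbf x$ is drawn afresh from $\mu_{h,s}$ at every step. A minimum is at most an average, so backward induction on (1) shows that $F(z)$ is at most the probability that this process reaches an alarm from $z$. We bound that probability.

Fix a player $i$ and condition on the past at step $h$. Write $Y=Y_h$, $\Delta=Y_{h+1}-Y_h$, $e=e_{i,h}$ and $\nu=\mathbb E\,\Delta^2$. By the definition of $Q_i$,
$$\mathbb E[\Delta\mid\mathbf x,\mathbf a]=Q_i(\mathbf a)-V_{i,h}(s_h).$$
Jensen's inequality and (B1)–(B3) therefore give
$$\mathbb E[\Delta\mid\mathbf x,a_i]=e,\qquad|e|\le\delta,\qquad|\mathbb E\,e|\le\zeta,\qquad\mathbb E\,e^2\le\delta^2\nu+\zeta .\tag{2}$$

Let $\kappa=1/(2\delta)\ge1$, and define the potential
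$$\Phi_h=\exp(\kappa L_h^*)\,(2-Y_h^2).$$
Then $\Phi_{h+1}=\exp(\kappa L_h^*)\exp(\kappa e)\,(2-Y^2-2Y\Delta-\Delta^2)$. We have $|\kappa e|\le1/2$, so $\frac12\le\exp(\kappa e)\le1+\kappa e+\kappa^2e^2$. Also $e\exp(\kappa e)\ge e$. Together with (2), these inequalities give
$$\begin{aligned}
(2-Y^2)\,\mathbb E\exp(\kappa e)&\le2-Y^2+2(\kappa+\kappa^2)\zeta+\nu/2,\\
-2Y\,\mathbb E[\exp(\kappa e)\Delta]=-2Y\,\mathbb E[e\exp(\kappa e)]&\le2\zeta,\\
-\mathbb E[\exp(\kappa e)\Delta^2]&\le-\nu/2 .
\end{aligned}$$
When we add them, the terms in $\nu$ cancel. The terms in $\zeta$ total at most $6\kappa^2\zeta\le1/(2H)$. Since $2-Y^2\ge1$,
$$\mathbb E[\Phi_{h+1}\mid\text{past}]\le\Big(1+\frac1{2H}\Big)\Phi_h .$$

Now $\Phi_1\le2$, $\Phi_h\ge\exp(\kappa L_h^*)$ and $(1+\frac1{2H})^H\le2$. The maximal inequality for nonnegative supermartingales yields
$$\Pr\big[\max_hL_h^*\ge2\ell\delta\big]\le4\exp(-\ell).$$
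The conditions (2) are unchanged if $(Y,\Delta,e)$ is replaced by $(1-Y,-\Delta,-e)$, so the same bound holds for $-L_h^*$. An alarm requires $|L_h^*|>\gamma-\delta=2\ell\delta$ for some player. Its probability is thus at most $8p\exp(-\ell)\le\beta$. □

**Lemma 5 (Misdirected punishment is rare).** *Let player $i$ use any policy while the others follow $\sigma$. Let $\mathcal E_i$ be the event that the main phase ends by (R3), or by (R2) with $C_j\ge\theta$ for some $j\ne i$. Then*
$$\Pr[\mathcal E_i]\le2p/\theta+\beta\theta .$$
*If all players follow $\sigma$, the probability that any rule applies is at most $2p/\theta+\beta$.*

*Proof.* Call a step *regular* if it belongs to the main phase and $a_i$ lies in the prescribed support. In this proof, counters and products are updated only at regular steps.

Condition on the history and on $a_i$ at such a step. For $j\ne i$, the action $a_j$ has its prescribed law and is independent of the other actions. So $g_j$ has conditional mean one, even given $a_1,\dots,a_{j-1}$. Likewise, $g_{p+1}$ has mean one given $\mathbf a$.

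It follows that, for $j\ne i$, the expectation of $C_j$ grows by at most $1/H$ per step. Its final expectation is at most $2$. By Markov's inequality, it ends at $\theta$ or above with probability at most $2/\theta$.

To handle (R3), let $z_1$ be the initial position and define
$$Z=F(z_1)\prod_{\text{regular steps}}\ \prod_{j\in\{1,\dots,p+1\}\setminus\{i\}}g_j .$$
Integrating the factors in decreasing order of $j$ shows that each inner product has conditional mean one. By Lemma 4, $\mathbb E\,Z\le\beta$.

Suppose (R3) applies. Then all steps so far were regular and have led to an alarm, so every $F_j$ along the path is positive. The ratios telescope to give $Z\prod g_i=1$, where the product is over these steps. Since (R2) did not apply, $\prod g_i\le C_i<\theta$. Hence $Z>1/\theta$, which has probability at most $\beta\theta$. A union bound proves the first claim.

If all players follow $\sigma$, rule (R1) never applies and the counter bound holds for all $p$ players. Rule (R3) requires an alarm under the selection $\mathbf x(z)$, which has probability at most $\mathbb E\,F(z_1)\le\beta$. □

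**Proposition 2.** *The profile $\sigma$ is an $\varepsilon$-NE.*

*Proof.* Fix $i$ and any policy $\sigma_i'$. Let $X_h=Y_h-L_h^*$ and $\bar v=\mathbb E_{s\sim\rho}V_{i,1}(s)$. At a regular step, the definition of the error gives
$$\mathbb E[X_{h+1}-X_h\mid\text{history},a_i]=0 .$$
Let $\tau-1$ be the number of regular steps. Summing over these steps gives $\mathbb E\,X_\tau=\bar v$.

A regular step starts from a position that is not an alarm, and its error is at most $\delta$ in absolute value. Hence $|L_\tau^*|\le\gamma+2\delta$, and for every policy of player $i$,
$$|\mathbb E\,Y_\tau-\bar v|\le\gamma+2\delta .\tag{3}$$

We now compare her conditional expected payoff with $Y_\tau$. There are four cases.

- *She plays an action $b$ outside the support at step $\tau$.* She is punished from the next step. By Proposition 1 and (B1), her remaining payoff is at most
$$T_i(b,\mathbf x_{-i})\le Q_i(b,\mathbf x_{-i})+3\delta\le V_{i,\tau}(s_\tau)+4\delta .$$
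Her total is at most $Y_\tau+4\delta$.
- *Rule (R2) applies and $\mathcal E_i$ does not occur.* She is the punished player. By Proposition 1, her total is at most $Y_\tau+3\delta$.
- *No rule ever applies.* Then $\tau=H+1$ and her total equals $Y_\tau$.
- *The event $\mathcal E_i$ occurs.* Her total is at most $1\le Y_\tau+1$.

By (3) and Lemma 5,
$$U_i(\sigma_i',\sigma_{-i})\le\bar v+\gamma+6\delta+2p/\theta+\beta\theta .$$

If she follows $\sigma$, her total equals $Y_\tau$ when no rule applies, and is at least $0\ge Y_\tau-1$ otherwise. Therefore
$$U_i(\sigma)\ge\bar v-\gamma-2\delta-2p/\theta-\beta .$$
Since $\delta\le\varepsilon/30$, her gain from deviating is at most
$$2\gamma+8\delta+\frac{4p}\theta+\beta\theta+\beta\le\Big(\frac15+\frac4{15}+\frac15+\frac1{10}+\frac1{10}\Big)\varepsilon<\varepsilon .\qquad\square$$

**Running time of Algorithm 1**

There are at most $A^{pk}$ profiles that are $k$-uniform. At each $(h,s)$, step 2(b) solves at most $pA^{pk}$ linear programs of polynomial size. Step 2(c) solves at most $(1+1/\zeta)^p$ linear programs, each with at most $A^{pk}$ variables. The values $V$ and $W$ are multiples of $\zeta$ in $[0,2]$, so their bit lengths do not grow during the induction.

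The ledger takes $O(1/\zeta)^p$ values, and the counters take $O(H\theta)^p$ values during the main phase. Afterwards, only the identity of the punished player is stored. For fixed $p$, this gives $\mathrm{poly}(H/\varepsilon)$ memory states.

Let $M$ be the product of the denominators in the transition table. Every value of $F$ has a denominator dividing $(k^pM)^H$. Thus (1) and the counter updates can be computed exactly with numbers of polynomial length.

The total time is $\mathrm{poly}(|\Gamma|,1/\varepsilon)\cdot A^{O(pk)}$. For fixed $p$ we have $k=O(\varepsilon^{-2}\log^2(1/\varepsilon)\log A)$, and the factor polynomial in $1/\varepsilon$ is absorbed into $A^{O(pk)}$. Together with Proposition 2, this proves Theorem 3. □

The same argument gives a small-support theorem with no assumption on the transitions.

**Corollary 2.** *Fix $p$ and let $\varepsilon\in(0,1/2]$. Every $p$-player Markov game has a history-dependent $\varepsilon$-NE in which, with probability at least $1-\varepsilon$, all mixed actions used during play are $k$-uniform, where $k=O(\varepsilon^{-2}\log^2(1/\varepsilon)\log A)$.*

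*Proof.* In step 2(b), use a profile attaining $\mathrm{mm}_i(T_i)$ in place of Lemma 3. The correctness proof is unchanged. By Lemma 5, the main phase lasts for the whole game with probability at least $1-2p/\theta-\beta\ge1-\varepsilon$. □

## 6 CONCLUDING REMARKS

For a fixed number of players, constant normalised precision and history-dependent policies, additivity can be weakened to triangle-freeness at a quasi-polynomial cost. Among conditions given by a fixed interaction graph, no further weakening is possible for general-sum games unless PPAD has quasi-polynomial algorithms. The proof also locates the difficulty: every step of Algorithm 1 works for arbitrary transitions except the computation of threats.

Within FH-MATMGs, we have not classified the graphs whose triangles all contain at least two team members. Some of these cases are easy, since a single adversary is tractable under any transitions [Maddila et al., 2026]. It also remains open whether the reward structure of FH-MATMGs allows a polynomial dependence on the number of adversaries under bipartite transitions. Finally, our threats need not be credible, and we do not know whether approximate subgame-perfect equilibria can be computed within the same time bound.

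## A PROOF OF LEMMA 1

**One player.** We drop the index $j$ and let $c=\ln(4pA^p)$. First suppose that $x$ is $2^dk$-uniform for some integer $d\ge0$. We halve it $d$ times.

Represent the current $2n$-uniform distribution $y$ by $2n$ actions, with repetitions, and group them into pairs $(b_t,b_t')$. A sign vector $\chi\in\{\pm1\}^n$ selects one action from each pair, which defines an $n$-uniform distribution $y'$. For every function $u$,
$$u(y')-u(y)=\frac1{2n}\sum_{t=1}^n\chi_t\big(u(b_t)-u(b_t')\big).\tag{4}$$

Call $\chi$ *good* if $|f(y')-f(y)|\le\sqrt{c/(2n)}$ for all $f\in\mathcal F$. By Hoeffding's inequality and a union bound, a uniformly random $\chi$ is good with probability at least $1-2|\mathcal F|\exp(-c)\ge1/2$. Draw $\chi$ uniformly among the good vectors.

The set of good vectors is closed under negation, so $\mathbb E[y'\mid y]=y$. The successive distributions thus form a martingale, which proves part 1.

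Summing the errors over $n=k,2k,4k,\dots$ gives part 2:
$$|f(\hat x)-f(x)|\le\frac{\sqrt{c/(2k)}}{1-2^{-1/2}}\le\sqrt{6c/k}\le\delta/p .$$

Conditioning on an event of probability at least $1/2$ at most doubles a second moment. Hence (4) gives
$$\mathbb E\big[(u(y')-u(y))^2\mid y\big]\le\frac1{2n^2}\sum_t\big(u(b_t)-u(b_t')\big)^2\le\frac2n\,\mathbb E_{b\sim y}\big(u(b)-u(x)\big)^2 .$$
Since $\mathbb E\,y=x$, the right-hand side has expectation $\frac2n\operatorname{Var}_{b\sim x}u(b)$. Martingale increments are orthogonal, so
$$\operatorname{Var}u(\hat x)\le\frac4k\operatorname{Var}_{b\sim x}u(b)\le\delta^2\operatorname{Var}_{b\sim x}u(b).\tag{5}$$

An arbitrary $x$ is a limit of $2^dk$-uniform distributions as $d\to\infty$. The corresponding laws of $\hat x$ live on one finite set, so a subsequence converges. Parts 1 and 2 and inequality (5) pass to the limit.

**Several players.** Sparsify the players independently. Revealing the $\hat x_j$ in order gives
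$$\operatorname{Var}u(\hat{\mathbf x})=\sum_j\mathbb E\,\operatorname{Var}\big[u(\hat{\mathbf x}_{<j},\hat x_j,\mathbf x_{>j})\mid\hat{\mathbf x}_{<j}\big].$$
By (5), the $j$-th term is at most $\delta^2\,\mathbb E\operatorname{Var}_{a_j\sim x_j}u(\hat{\mathbf x}_{<j},a_j,\mathbf x_{>j})$. Variance is convex in the function it is applied to, and the $\hat x_l$ are independent and unbiased. The term is therefore at most
$$\delta^2\,\mathbb E_{\mathbf a_{<j}\sim\mathbf x_{<j}}\operatorname{Var}_{a_j\sim x_j}u(\mathbf a_{<j},a_j,\mathbf x_{>j}).$$
These bounds sum to $\delta^2\operatorname{Var}_{\mathbf a\sim\mathbf x}u(\mathbf a)$, which proves part 3. □
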